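# Global identifiability of a single module is undecidable for stable networks with a known delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** It can be decided whether a module of a fully measured acyclic linear dynamic network is identifiable at almost all models. We show that identifiability at *all* models cannot be decided when the parameterized modules range independently over the stable proper transfer functions of unrestricted order. This holds on one fixed noise-free tree of depth three, with a known integer excitation matrix and a single known module, a unit delay. The only input to the decision problem is one entry of the excitation matrix, and every instance is generically identifiable. For acyclic noise-free networks whose known entries are all rational constants, the same question can be answered in polynomial time. The proof encodes integer arithmetic in linear divisibility relations between stable transfer functions.

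## I. Introduction

When an interconnected system is modelled from data, often only one of its components is of interest. A first question is whether the data can determine that component at all. The true system is unknown, so one would like an answer that is valid for every candidate model.

Weerts, Van den Hof and Dankers [1] studied this question for networks in which all nodes are measured, building on [2]. They characterized identifiability of a single module by a rank inequality. *Global* identifiability requires the inequality at all models, and *generic* identifiability at almost all models. Following [3], they turned the generic version into a condition on disjoint paths. They also argued that the global version is the appropriate one when modules may be zero, as in topology detection. For that version, however, their condition has to be checked at infinitely many models.

The generic theory has since been extended to partial excitation and measurement [4] and to excitation allocation with known modules [5]. For partial excitation and measurement it has recently been separated from its local variant [6]. The closest result on identifiability at all models is due to van Waarde, Tesi and Camlibel [7]. They give a polynomial-time graph test for the modules leaving a node, when all nodes are excited and some are measured. Their modules are all unknown and nonzero, and need not be stable. One might therefore expect a finite test in the setting of [1], where modules are stable and some entries may be known.

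In this paper we show that there is no such test. For stable modules of unrestricted order, global identifiability of a single module is undecidable, already for a tree with a known integer excitation matrix and one known delay. The same construction settles global identifiability of a row and of the full network. If known static modules are allowed too, it is also undecidable whether a module is identifiable at *some* model.

The proof concerns systems of divisibility relations between linear expressions. Such systems are decidable over the integers [8] and undecidable over various rings of $S$-integers; see [9], [10] and the references there. From that literature we borrow the use of the relation $u-1\mid u^n-1$. Undecidability of *polynomial* equations is known for real rational functions [11] and for holomorphy rings [12]. Those results take multiplication as given, whereas our networks supply only addition and divisibility. We recover enough arithmetic from estimates for analytic functions that omit two values. The use of omitted values in control goes back to work on simultaneous stabilization [13], [14], where tests by finitely many rational operations, but not general algorithms, were ruled out.

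Section II fixes the setting and Section III states the results. Section IV translates divisibility relations into networks, and Section V discusses the assumptions. The analytic part of the proof is in the appendix.

## II. Preliminaries

### A. Network setup

We use the noise-free case of the network model in [1]:

$$w=Gw+Rr,\qquad T=(I-G)^{-1}R.$$

The node signals $w$ and the excitations $r$ are all measured. The entry $G_{lk}$ is the *module* on the edge from node $k$ to node $l$.

Transfer functions are written in the delay variable $\lambda=q^{-1}$. The stable proper transfer functions then form the ring

$$\mathbb S=\{f\in\mathbb R(\lambda): f\text{ has no pole in }|\lambda|\le 1\}.$$

**Definition 1 (acyclic model set).** An acyclic model set is specified by an acyclic directed graph, a division of its modules into known and parameterized ones, and a known matrix $R$. Known entries lie in $\mathbb S$ and have rational coefficients. The models are obtained by letting the parameterized modules range independently over $\mathbb S$. □

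Since $G$ is nilpotent, there are no algebraic loops and $(I-G)^{-1}$ is proper and stable. Definition 1 of [1] requires stable modules, and the theorems of [1] assume that each parameterized entry covers all proper transfer functions. We read these requirements together, as covering all *stable* proper transfer functions.

### B. Identifiability

**Definition 2 (following [1]).** A module, a row of $G$, or the full network is *identifiable at* a model if it has the same value in every model with the same $T$. It is *globally identifiable* if this holds at all models. It is *generically identifiable* if this holds at almost all models, meaning outside the zero set of a nonzero polynomial in the parameterized modules. □

Let $\mathcal Y_j$ be the set of nodes that feed node $j$ through a parameterized module. Let $\check T_j$ consist of the rows of $T$ indexed by $\mathcal Y_j$, and let $\check T_{j,(-i,\star)}$ be this matrix with row $i$ removed.

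**Theorem 1 (Theorem 2 of [1]).** A parameterized module $G_{ji}$ of an acyclic model set is identifiable at a model if and only if

$$\operatorname{rank}\check T_j>\operatorname{rank}\check T_{j,(-i,\star)}.\tag{1}$$

Equivalently, identifiability fails if and only if there is a rational row vector $\xi$ with

$$\operatorname{supp}\xi\subseteq\mathcal Y_j,\qquad \xi_i\ne0,\qquad \xi T=0.\tag{2}$$

□

We recall why this is valid within the stable models. A second model $G'$ has the same $T$ exactly when $(G'-G)T=0$. If $G'_{ji}\neq G_{ji}$, row $j$ of this identity gives (2). Conversely, a solution of (2) can be scaled to be polynomial in $\lambda$ and then added to row $j$ of $G$.

Generic identifiability is decidable: treat the parameterized modules as indeterminates and compute the two ranks in (1).

## III. Undecidability of single module identifiability

A set of positive integers is *recursively enumerable* if an algorithm can list its elements. For some such sets, for instance the halting set, membership is undecidable.

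**Theorem 2.** Let $E$ be a recursively enumerable set of positive integers. There are acyclic model sets $\mathcal M_1,\mathcal M_2,\ldots$ on a common graph, with a parameterized module $G_{ji}$, such that

$$G_{ji}\text{ is globally identifiable in }\mathcal M_m\iff m\notin E.$$

They have the following properties.

1. The graph consists of paths with at most three edges that end in node $j$ and are otherwise disjoint. Exactly one module is known, and it equals $q^{-1}$.
2. $R$ is an integer matrix. One entry equals $m$, and the others do not depend on $m$.
3. For every $m$, the full network is generically identifiable. Row $j$ and the full network are identifiable at exactly the same models as $G_{ji}$.
4. If $m\in E$, there are two models with the same $T$ and different $G_{ji}$ in which every module on the graph is nonzero. □

The proof is given in Section IV. By property 4, the theorem remains valid if zero modules are excluded. Thus the gap between generic and global identifiability is not only a matter of vanishing modules, which is the phenomenon illustrated in [1, Section V].

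**Corollary 1.** Choose $E$ in Theorem 2 to be undecidable.

1. No algorithm decides from $m$ whether $G_{ji}$ is globally identifiable in $\mathcal M_m$. The same holds for row $j$ and for the full network.
2. Every algorithmically verifiable sufficient condition for global identifiability of $G_{ji}$ misses infinitely many $\mathcal M_m$ in which the module is globally identifiable.
3. For every computable function $\beta$ there are infinitely many $m$ for which $G_{ji}$ is not globally identifiable, although it is identifiable at every model whose modules have order at most $\beta(m)$. □

*Proof.* The first claim is immediate. If a sufficient condition missed only finitely many $m\notin E$, the complement of $E$ could be listed, and $E$ would be decidable.

For a given order bound, the existence of a model violating (1) is a first-order statement about finitely many real coefficients. Indeed, stability says that the denominators have no zero in the closed disc, and ranks are determined by which minors vanish identically. This statement is decidable by Tarski's theorem [15]. If the third claim failed, applying this test with the bound $\beta(m)$ would decide $E$ up to finitely many exceptions, a contradiction. □

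Single modules raise a second question. Row $j$ is identifiable at a model when, and only when, $\check T_j$ has full row rank. A row that is identifiable at one model is therefore generically identifiable. In contrast, (1) can hold only at exceptional models, where its right-hand side drops. The existence of such models cannot be tested either.

**Theorem 3.** Let $E$ be a recursively enumerable set of positive integers. There are acyclic model sets $\mathcal N_1,\mathcal N_2,\ldots$, with a parameterized module $G_{ji}$, such that

$$G_{ji}\text{ is identifiable at some model of }\mathcal N_m\iff m\in E.$$

There is one excitation, and it enters one node. The known modules are integer gains and one unit delay. The model sets differ only in one known gain, which equals $m$. □

## IV. Divisibility-based identifiability conditions

For $f,g\in\mathbb S$, write $f\mid g$ if $g=fh$ for some $h\in\mathbb S$. In that case $g$ vanishes at every zero of $f$ in the closed unit disc. A *unit* is a divisor of $1$, that is, an element of $\mathbb S$ with no zero in that disc.

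**Definition 3 (divisibility system).** A *form* in unknowns $X_1,\ldots,X_n$ is an expression

$$F=\varphi+\varphi'\lambda+\sum_k\varphi_kX_k\tag{3}$$

with integer coefficients. A *divisibility system* is a finite nonempty list of relations $F_e\mid F'_e$ between forms, to be solved in $\mathbb S$. Every unknown is assumed to occur in some relation. □

Unknowns cannot be multiplied by each other, or even by $\lambda$. The following conditions can nevertheless be expressed.

- The condition that $F$ is a unit is $F\mid1$.
- The condition $F(a/b)=F'(a/b)$, for a rational point $a/b\in[-1,1]$, is $b\lambda-a\mid F-F'$.
- The condition $F(0)>0$ holds if and only if some unit $U$ has $U(0)=F(0)$ and $U(1)=1$.

For the last item, a unit has constant sign on $[-1,1]$. Conversely, if $F(0)=c>0$, then $U=(c^{1/N}+(1-c^{1/N})\lambda)^N$ is a suitable unit for large $N$.

**Example 1.** Require that $X$ and $X-1$ are units, that $X(0)=2$, and that $X(1/2)=m$. This system is solvable for $m=2$. Since $X$ omits the values $0$ and $1$, inequality (6) in the appendix shows that it is unsolvable for $m>8\exp(21)$. Stability thus turns divisibility relations into bounds on growth. □

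Such bounds are enough to encode all of Diophantine arithmetic.

**Theorem 4.** Let $E$ be a recursively enumerable set of positive integers. There are divisibility systems $\Sigma_1,\Sigma_2,\ldots$, identical except for one coefficient that equals $m$, such that $\Sigma_m$ is solvable if and only if $m\in E$. If $m\in E$, there is a solution in which all unknowns and both sides of every relation are nonzero. □

This theorem is proved in the appendix.

We now associate a network with a divisibility system. Its graph consists of the following paths, which share only the node $j$.

- There is one path $d\to i\to j$. Its first module is known and equals $\lambda$.
- For each unknown there is a path $x_k\to u_k\to j$. Its first module is denoted by $X_k$.
- For each relation there is a path $b_e\to a_e\to v_e\to j$. Its first two modules are denoted by $B_e$ and $A_e$, in that order.

All modules other than the delay are parameterized. So $\mathcal Y_j$ consists of $i$ and all nodes $u_k$ and $v_e$.

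We say that a signal is *injected according to* the form (3) if it enters the nodes $i,d,x_k$ with gains $\varphi,\varphi',\varphi_k$ respectively. The excitations are as follows.

- For each $h\in\mathcal Y_j\setminus\{i\}$, one signal enters $h$ with gain $1$ and $i$ with gain $-1$.
- For each relation, a signal $r_e$ is injected according to $F_e$, and also enters $a_e$ with gain $-1$.
- For each relation, a signal $r'_e$ is injected according to $F'_e$, and also enters $b_e$ with gain $-1$.

**Proposition 1.** In this network, $G_{ji}$ fails to be identifiable at a model if and only if

$$A_e=F_e(X),\qquad A_eB_e=F'_e(X)\qquad\text{for all }e.\tag{4}$$

At every other model the full network is identifiable. □

*Proof.* Let $\xi$ be supported on $\mathcal Y_j$. The entries of $\xi T$ belonging to the first group of excitations are $\xi_h-\xi_i$. They vanish exactly when all entries of $\xi$ on $\mathcal Y_j$ are equal. In that case, the entries of $\xi T$ belonging to $r_e$ and $r'_e$ are

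$$\xi_i\bigl(F_e(X)-A_e\bigr),\qquad \xi_i\bigl(F'_e(X)-A_eB_e\bigr).$$

If (4) holds, the indicator vector of $\mathcal Y_j$ therefore satisfies (2). Otherwise $\xi T=0$ forces $\xi=0$, and row $j$ is identifiable.

Every other row has at most one parameterized module, with input node $x_k$, $a_e$ or $b_e$. The corresponding row of $T$ is never zero. For $x_k$ it is a nonzero row of $R$. For $a_e$ and $b_e$ it has the entry $-1$ in the column of $r_e$ and $r'_e$ respectively. Hence $(G'-G)T=0$ determines all these modules. □

*Proof of Theorem 2.* Let $\mathcal M_m$ be the model set associated with $\Sigma_m$. Some model satisfies (4) exactly when $\Sigma_m$ is solvable. Theorem 4 and Proposition 1 give the stated equivalence.

Properties 1 and 2 hold by construction. Property 3 follows from Proposition 1, since $A_e-F_e(X)$ is a nonzero polynomial in the parameterized modules.

For property 4, take the nonzero solution provided by Theorem 4 and define $A_e,B_e$ by (4). These modules are nonzero. Set all modules into node $j$ equal to $1$ in one model and to $2$ in the other. The difference between the two rows satisfies (2), so the models have the same $T$. □

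*Proof of Theorem 3.* Start again from $\Sigma_m$, and put

$$w_i=r,\qquad w_d=\lambda w_i,\qquad w_{x_k}=X_kw_i,$$

with $X_k$ parameterized. For any form $F$, the signal $F(X)r$ is an integer combination of these node signals. Using known integer gains and parameterized modules $B_e$, we can therefore add nodes

$$w_{a_e}=F_e(X)r,\qquad w_{v_e}=F'_e(X)r+B_ew_{a_e}.$$

Let node $j$ have parameterized modules from $i$ and from every $v_e$. Then $\check T_j$ is a single column, with entry $1$ in row $i$ and remaining entries $F'_e(X)+B_eF_e(X)$. Inequality (1) holds exactly when all the remaining entries vanish. This is possible if and only if $\Sigma_m$ is solvable. □

## V. Discussion on the assumptions

The known delay in Theorem 2 cannot be dispensed with. The following observation uses a propagation of forced zeros, similar in spirit to the simplification process of [7].

**Proposition 2.** For acyclic model sets in which all known entries of $G$ and $R$ are rational constants, global identifiability of a module is decidable in polynomial time. □

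*Proof.* Suppose that (2) holds at some model. Evaluate $G$ and $\xi$ at a point of $(-1,1)$ where $\xi$ is finite and $\xi_i\ne0$. The known entries are unchanged, so (2) also holds at a static model with a real vector $\xi$. It suffices to search for these.

Put $y=\xi(I-G)^{-1}$. For each parameterized module introduce a variable $z_{lk}$ representing $y_lG_{lk}$. Let $\mathcal L$ be the real linear space of triples $(\xi,y,z)$ satisfying

$$\operatorname{supp}\xi\subseteq\mathcal Y_j,\qquad yR=0,$$

$$y_k=\xi_k+\sum_{l:\,G_{lk}\text{ known}}y_lG_{lk}+\sum_{l:\,G_{lk}\text{ param.}}z_{lk}\qquad\text{for all }k.$$

A point of $\mathcal L$ comes from a static model exactly when $y_l=0$ implies $z_{lk}=0$ for every parameterized module. Call such a point admissible.

If $y_l$ vanishes on all of $\mathcal L$ and some $z_{lk}$ does not, add the equation $z_{lk}=0$. This preserves all admissible points. Repeat until no change occurs, which takes at most one step per module.

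If $\xi_i$ vanishes on the final space, the module is globally identifiable. Otherwise, choose a point at which $\xi_i$ is nonzero, together with every $y_l$ that does not vanish identically. Such a point exists because a real vector space is not a finite union of proper subspaces. It is admissible, so global identifiability fails. Every step is a Gaussian elimination over $\mathbb Q$. □

Direct feedthrough in the modules, and excitations that enter several nodes, can be avoided if more known modules are allowed. In the network of Theorem 2, multiply every module by $\lambda$, so that the parameterized modules range over $\lambda\mathbb S$. Let each excitation $r$ enter only a new node of its own, with gain $1$. Whenever $R_{kr}\ne0$, connect this node to node $k$ by the known module $R_{kr}\lambda^{4-D_k}$, where $D_k\in\{1,2,3\}$ is the distance from $k$ to $j$. All modules are now strictly proper, and $\check T_j$ has been multiplied by $\lambda^3$. Theorem 1 still applies, since $\xi$ can also be multiplied by $\lambda$. Global identifiability of $G_{ji}$ thus remains undecidable.

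Unrestricted order is essential, since Tarski's theorem applies once the orders are bounded. Corollary 1 shows that no computable bound is sufficient in general. The proof also uses stability and specially chosen known entries. It makes no claim about model sets that admit unstable modules, or about those specified by their topology alone.

## VI. Conclusions

For stable modules of unrestricted order, the rank condition of [1] can be tested at almost all models of an acyclic model set. No algorithm tests whether it holds at all models, or at some model. For the question about all models, a fixed tree with integer excitation gains and one known delay is enough, while static known entries lead to a polynomial-time problem. The path-based conditions of [1] therefore have no effective necessary and sufficient counterpart for global identifiability in this setting.

## Appendix: Proof of Theorem 4

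A positive integer $n_k$ will be represented by a small constant $C_k=n_ks$, together with the function $V_k=2^{\lambda/C_k}$. The relation $V_k-1\mid V_0-1$ forces $C_k/C_0$ to be an integer. Products are expressed by requiring two points to lie on one line through the origin. The main work is to force every solution to resemble these functions near $\lambda=0$, with errors small enough to be removed by rounding.

### A. Classical tools

By the Davis–Putnam–Robinson–Matiyasevich theorem [16], there is an integer polynomial $P$ such that $m\in E$ if and only if $P(m,\cdot)=0$ has a solution in positive integers. Move negative terms to the other side, add $1$ to both sides, and name all intermediate results. This gives a fixed finite list of equations of the types

$$n_a+n_b=n_c,\qquad n_an_b=n_c\tag{5}$$

in variables $n_0,\ldots,n_N$. It has a solution in positive integers with $n_0=1$ and $n_1=m$ if and only if $m\in E$. Equality of two variables is written as $n_0n_b=n_c$.

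We also use Ahlfors' form of Schottky's theorem [17]. If $f$ is holomorphic in $|\lambda|<1$ and omits $0$ and $1$, then

$$\log|f(\lambda)|\le\kappa(|\lambda|)\bigl(7+\log^+|f(0)|\bigr),\qquad \kappa(t)=\frac{1+t}{1-t},\tag{6}$$

where $\log^+=\max(0,\log)$.

**Lemma 1.** For such an $f$, put $\ell=\log^+|f|$. Then

$$\frac{\ell(0)}{\kappa(|\lambda|)}-7\le\ell(\lambda)\le\kappa(|\lambda|)\bigl(\ell(0)+7\bigr).\tag{7}$$

If $f(0)=\exp(\alpha)$ with real $\alpha>133$, then for $n\ge1$ the $n$th Taylor coefficient of $\log f$ has modulus at most $2\alpha(10/9)^n$. □

*Proof.* The upper bound is (6). For the lower bound, apply (6) after a disc automorphism that exchanges $0$ and $\lambda$.

Since $\kappa(9/10)=19$, the lower bound gives $\operatorname{Re}\log f>0$ on $|\lambda|<9/10$ when $\alpha>133$. By Carathéodory's inequality, a holomorphic $g$ with positive real part on $|\lambda|<\rho$ has Taylor coefficients $|g_n|\le2\rho^{-n}\operatorname{Re}g(0)$ for $n\ge1$. Apply this to $\log f$. □

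### B. The divisibility system

Let $Q$ be a large absolute integer constant, fixed in part C. The unknowns are $W,\Psi$, the functions $C_k,\Gamma_k,V_k$ for $0\le k\le N$, and one function $f$ for each product equation in (5). We impose the following conditions, for all $k$.

- **(C1)** For each $X\in\{W,\Psi,C_k,\Gamma_k\}$, both $X$ and $X-1$ are units. Moreover, $W(0)>Q$ and $0<QC_0(0)<1$.
- **(C2)** $V_k$ and $W-V_k$ are units, and $V_k(0)=1$.
- **(C3)** $\Psi(0)=W(0)$ and $\Psi(1/4)=V_0(1/4)$.
- **(C4)** $\Gamma_k(0)=C_0(0)$ and $\Gamma_k(1/20)=C_k(1/20)$.
- **(C5)** $\lambda-C_k\mid V_k-2$.
- **(C6)** $V_k-1\mid V_0-1$.
- **(C7)** $mC_0(0)=C_1(0)$, and $C_a(0)+C_b(0)=C_c(0)$ for each sum equation in (5).
- **(C8)** For each product equation $n_an_b=n_c$, with its own unknown $f$, the functions $f-2$ and $f+2$ are units, $f(0)=0$, and

$$\lambda-C_a\mid f-C_0,\qquad \lambda-C_c\mid f-C_b.$$

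By the observations after Definition 3, these conditions form a divisibility system, with three auxiliary units for the inequalities. The parameter $m$ occurs only in the relation $\lambda\mid mC_0-C_1$.

### C. Solvability implies $m\in E$

Take any solution, and put

$$\alpha=\log W(0),\qquad s_k=C_k(0),\qquad s=s_0,\qquad \delta=s^{3/5}.$$

Then $\alpha>\log Q$ and $0<s<1/Q$. Every constant in the $O(\cdot)$ notation below is absolute. In particular, it is independent of $Q$, $m$, the list (5) and the solution. The argument requires $\alpha$ to exceed, and $s$ to be below, finitely many absolute positive thresholds. We fix $Q$ large enough for all of them.

**Step 1: an upper bound on growth.** Let $h_k=\log V_k$ with $h_k(0)=0$. This function is real on $[-1,1]$. Both $W$ and $W/V_k$ omit $0$ and $1$, and both equal $\exp(\alpha)$ at the origin. Since $h_k=\log W-\log(W/V_k)$, Lemma 1 bounds its Taylor coefficients by

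$$|h_{k,n}|\le4\alpha(10/9)^n.\tag{8}$$

**Step 2: a lower bound on the growth of $V_0$.** Apply (7) to $\Psi$, with $\kappa(1/4)=5/3$. By (C3),

$$h_0(1/4)\ge 3\alpha/5-7.$$

For $0<t\le1/4$ and $n\ge2$ we have $|t^{n-1}-4^{1-n}|\le4^{1-n}$. Hence (8) gives

$$\left|\frac{h_0(t)}t-4h_0(1/4)\right|\le16\alpha\sum_{n\ge2}\left(\frac5{18}\right)^n=\frac{200}{117}\alpha<\frac74\alpha.$$

Consequently

$$\frac{h_0(t)}t\ge\frac{13}{20}\alpha-28\ge\frac\alpha2\qquad(0<t\le1/4).\tag{9}$$

**Step 3: the functions $C_k$ are almost constant near the origin.** On $[-1,1]$, the functions $\Gamma_k$ and $C_k$ are real and omit $0$ and $1$. By (C4) and continuity, their values there lie in $(0,1)$. Apply (7) to $1/\Gamma_k$ and to $1/C_k$ at $\lambda=1/20$, where $\kappa=21/19$. This yields

$$\frac{361}{441}\log\frac1s-O(1)\le\log\frac1{s_k}\le\frac{441}{361}\log\frac1s+O(1).$$

Since $441/361<5/4$, we obtain $s^{5/4}\le s_k\le s^{4/5}$. Thus the ratios $\nu_k=s_k/s$ satisfy

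$$s^{1/4}\le\nu_k\le s^{-1/5}.\tag{10}$$

Let $\Delta$ be the disc $|\lambda|\le20s^{4/5}$. The coefficient bound in Lemma 1, applied to $1/C_k$, gives $\log(C_k(\lambda)/s_k)=O(|\lambda|\log(1/s))$ for $|\lambda|\le1/2$. Therefore

$$C_k(\lambda)=s_k(1+O(\delta))\qquad(\lambda\in\Delta).\tag{11}$$

The real function $t-C_k(t)$ is negative at $0$ and positive at $2s_k$. It has a zero $p_k\in(0,2s_k)$, and

$$p_k=s_k(1+O(\delta)).\tag{12}$$

**Step 4: the functions $h_k$ are almost linear near the origin.** By (C5), $h_k(p_k)=\log2$. For $k=0$, estimates (9) and (12) now give $\alpha=O(1/s)$.

Put $\mu_k=h_k'(0)$. By (8), the nonlinear part of $h_k$ on $\Delta$ is $O(\alpha s^{8/5})=O(\delta)$. Hence

$$h_k(\lambda)=\mu_k\lambda+O(\delta)\qquad(\lambda\in\Delta).\tag{13}$$

Evaluating at $p_k$ gives

$$\mu_k=\frac{\log2}{s_k}(1+O(\delta)).\tag{14}$$

**Step 5: each $\nu_k$ is close to a positive integer.** The circle $|\lambda|=20s_k$ lies in $\Delta$. On it, (14) gives $|\mu_k\lambda|>2\pi+1$, while the error in (13) is less than $1$. By Rouché's theorem, $h_k-2\pi\mathrm i$ has a zero $\zeta$ inside the circle, because $\mu_k\lambda-2\pi\mathrm i$ has one. By (13),

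$$\zeta=\frac{2\pi\mathrm i}{\mu_k}(1+O(\delta)).$$

Now $V_k(\zeta)=1$, so (C6) gives $V_0(\zeta)=1$. Thus $h_0(\zeta)=2\pi\mathrm i\,n_k$ for an integer $n_k$. From (13), (14) and (10),

$$n_k=\frac{\mu_0}{\mu_k}(1+O(\delta))+O(\delta)=\nu_k+O(s^{2/5}).\tag{15}$$

Since $\nu_k\ge s^{1/4}$, the integer $n_k$ is positive.

**Step 6: these integers satisfy (5).** We have $\nu_0=1$. By (C7), $\nu_1=m$ and the $\nu_k$ satisfy the sum equations exactly. By (15), the $n_k$ satisfy the same equations with an error less than $1$, hence exactly.

Consider a product equation and its function $f$. The function $(f+2)/4$ omits $0$ and $1$ and equals $1/2$ at the origin. By (6), $f=O(1)$ on $|\lambda|\le1/2$. Cauchy's estimates give

$$f'(0)=O(1),\qquad f(t)/t=f'(0)+O(t)\quad(0<t\le1/4).$$

By (C8), $f(p_a)=C_0(p_a)$ and $f(p_c)=C_b(p_c)$. Using (11), (12) and $p_a,p_c=O(\delta)$, we obtain

$$\frac1{\nu_a}=f'(0)+O(\delta),\qquad \frac{\nu_b}{\nu_c}=f'(0)+O(\delta).$$

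Subtract these equations and multiply by $\nu_a\nu_c\le s^{-2/5}$. This gives $\nu_c-\nu_a\nu_b=O(s^{1/5})$. By (10) and (15), also

$$n_c-n_an_b=O(s^{1/5}).$$

The left-hand side is an integer, so it is zero. Thus (5) has a positive solution with $n_0=1$ and $n_1=m$, and $m\in E$.

### D. If $m\in E$, the system is solvable

Let $n_0=1,n_1=m,n_2,\ldots,n_N$ be a positive solution of (5). We first construct holomorphic functions and then replace them by polynomials.

For $s>0$ put $\mu=(\log2)/s$. Choose $s<1/Q$ so small that $\exp(2\mu/5)>Q$ and $sn_k^{20}<1$ for all $k$. Define

$$C_k=n_ks,\qquad \Gamma_k=s\exp(20\lambda\log n_k),\qquad V_k=\exp(\mu\lambda/n_k),$$

$$W=\exp(\mu g),\qquad g=\frac25+\frac\lambda2+\frac{\lambda^2}8,\qquad \Psi=\exp\left(\frac{2\mu}5\cdot\frac{13-12\lambda}{13+12\lambda}\right).$$

For a product equation $n_an_b=n_c$, take $f=\lambda/n_a$.

On the unit circle, with $x=\operatorname{Re}\lambda$,

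$$\operatorname{Re}g=\frac{(x+1)^2}4+\frac1{40}>\max(0,x).$$

By the minimum principle, $\operatorname{Re}g$ and $\operatorname{Re}(g-\lambda/n_k)$ are positive on the closed disc. On that disc we therefore have

$$|W|>1,\qquad |W|>|V_k|>0,\qquad |\Psi|>1,\qquad 0<|\Gamma_k|<1.\tag{16}$$

Together with $0<C_k<1$, these inequalities give the nonvanishing required in (C1) and (C2).

The conditions on values in (C1)–(C4) and (C7) follow by substitution. In particular, $\Psi(1/4)=\exp(\mu/4)=V_0(1/4)$. Condition (C8) holds because $|f|\le1$ and

$$f-C_0=\frac{\lambda-C_a}{n_a},\qquad f-C_b=\frac{\lambda-C_c}{n_a}.$$

We also have $V_k(n_ks)=2$.

Put $L=n_0n_1\cdots n_N$ and $Z=\exp(\mu\lambda/L)$, so that $V_k=Z^{L/n_k}$. The functions $W,\Psi,\Gamma_k,Z$ have real Taylor coefficients and are holomorphic on a neighbourhood of the closed disc. Each can be approximated uniformly on that disc by real polynomials that agree with it at $0$, $1/20$, $1/4$ and all points $n_ks$. To obtain them, take Taylor polynomials and add the Lagrange interpolants of their errors at these points; the interpolants tend to zero.

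Replace $W,\Psi,\Gamma_k,Z$ by such polynomials, and redefine $V_k=Z^{L/n_k}$. For sufficiently close approximations, (16) persists. All prescribed values are unchanged. Condition (C5) holds because $C_k=n_ks$ is constant and $V_k(n_ks)=2$. Condition (C6) holds because $V_0=V_k^{n_k}$. We have obtained a solution in $\mathbb S$.

In this solution every unknown is nonzero. So is the left-hand side of every relation, which is a unit, a polynomial of degree one, or some $V_k-1$.

Finally, replace each relation $F\mid F'$ by the two relations

$$F\mid Y,\qquad F\mid F'-Y,$$

with a new unknown $Y$. This preserves solvability, and $m$ still occurs in exactly one coefficient. In the solution above, write $F'=BF$ and choose $Y=tF$, where the real constant $t$ is neither $0$ nor $B$. Then $Y$ and both sides of both new relations are nonzero. The resulting systems $\Sigma_m$ have all the properties stated in Theorem 4. □
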